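# ON A STRONG GRAPHICAL LAW OF LARGE NUMBERS IN THE WEAK TOPOLOGY: A SHARP CONDITION AND AN UNDECIDABLE EXAMPLE

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The graphical LLN (law of large numbers) of Norkin and Wets (2013) [1] concerns an integrably bounded, osc (outer semicontinuous) random mapping $S$ with compact values in $\mathbb R^m$. It says that the graphs of the sample averages $S^\nu$ converge almost surely to the graph of the expectation mapping $\bar S$. Limits of solutions of $S^\nu(x)\ni0$ therefore solve $\bar S(x)\ni0$. Unlike the earlier law of Shapiro and Xu (2007) [2], it lets $x$ range over a noncompact subset of any separable Banach space $H$. In infinite dimensions, however, a bounded sequence of solutions need not have a norm cluster point, and one wants to pass to weak limits.

This article asks how far the law can be improved in that direction. There are two natural versions. The *topological law* accounts for all weak cluster points of bounded families of points of the graphs. The *Mosco law* accounts only for weak limits of sequences.

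Earlier consistency results for weak limits rely on metrizability or compactness. King and Wets (1991) [3] proved a Mosco-epigraphical LLN for convex integrands on separable reflexive spaces, and Milz and Surowiec [4] have a version for risk functionals, again under reflexivity. The epigraphical arguments of Artstein and Wets (1995) [5] and Hess (1996) [6] are metric ones. They reach the weak topology on balls when $H^*$ is separable. Recent work on the law of [1] goes in other directions, with finite-dimensional $x$: Tian and Royset [7] show that it cannot be made uniform, and Le [8] replaces sampling by weak perturbations of the measure.

We obtain two results, for compact-valued mappings that are integrably bounded on balls and osc in the corresponding weak sense.

First, a separable space obeys the topological law if and only if it contains no isomorphic copy of $\ell^1$. This includes spaces whose balls are not weakly metrizable, such as the James tree space. In every separable space containing $\ell^1$, the law fails for a scalar linear equation.

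Second, and this is the main result, the Mosco law is undecidable. We construct a separable Banach space with a computable norm and a bounded random linear functional on it, depending continuously on a sequence of coin tosses. The event that the sampled graphs Mosco-converge to the expected graph

- has probability one under Martin's axiom and the negation of the continuum hypothesis;
- has probability zero under the axiom of constructibility;
- is not measurable in a random real extension of the constructible universe.

In the first case the space obeys the Mosco law for all mappings in our class. Thus, if the usual axioms ZFC of set theory are consistent, they decide neither the law for this space nor its instance for this one equation. It follows that ZFC cannot characterize the Mosco law by any absolute condition of the kind that settles the topological law (Corollary 5.6). The failure concerns the graphs: we also show that no measurable choice of solutions of this equation exhibits it.

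Set-theoretic axioms are known to affect uniform LLNs on nonstandard measurable spaces [9]. In our example the sample space is compact and metrizable, and the mapping is jointly continuous.

Section 2 fixes the framework and Section 3 states the results we borrow. Section 4 treats the topological law and Section 5 the Mosco law.

# 2 Notation and definitions

## 2.1 Random mappings

Throughout, $H$ is a real separable Banach space with closed unit ball $\mathbb B$. The unit ball of $H^*$, with its compact metrizable weak\* topology, is denoted by $K$. Weak convergence is written $\rightharpoonup$. The set $X\subset H$ is nonempty and weakly closed, and $X_r=X\cap r\mathbb B$ for $r\in\mathbb N=\{0,1,\dots\}$.

Let $P$ be a Borel probability on a Polish space $\Xi$, with completed $\sigma$-algebra $\Sigma$ and expectation $E$. The sample $\omega=(\xi_1,\xi_2,\dots)$ is a point of the product space $\Omega$, with the completed product measure $\mathbb P$. We write $P_\nu$ for the empirical measure of $\xi_1,\dots,\xi_\nu$, and $P_\nu h=\nu^{-1}\sum_{i\le\nu}h(\xi_i)$.

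**2.1 Definition** (random mappings). *A* random mapping *is a $\Sigma\otimes\mathcal B_X$-measurable mapping $S:\Xi\times X\rightrightarrows\mathbb R^m$ with nonempty compact values such that, for each $r$, some integrable $\kappa_r:\Xi\to[0,\infty)$ satisfies $|y|\le\kappa_r(\xi)$ whenever $y\in S(\xi,x)$ and $x\in X_r$.*

*It is* weakly osc *if the graph of every $S(\xi,\cdot)$ over every $X_r$ is weakly closed in $H\times\mathbb R^m$. It is* sequentially weakly osc *if these graphs are weakly sequentially closed.*

Put $S^\nu(x)=\nu^{-1}\sum_{i\le\nu}S(\xi_i,x)$, and let $\bar S(x)$ be the Aumann expectation of $\operatorname{con}S(\cdot,x)$. The support function $\sigma(\xi,x;d)=\max\{\langle y,d\rangle\mid y\in S(\xi,x)\}$ is jointly measurable in $(\xi,x)$, and

$$
\begin{aligned}
y\in S^\nu(x)&\ \Longrightarrow\ \langle y,d\rangle\le P_\nu\sigma(\cdot,x;d),\\
y\in\bar S(x)&\iff\langle y,d\rangle\le E\sigma(\cdot,x;d)\quad\text{for all }d\in\mathbb Q^m.
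\end{aligned}\tag{1}
$$

For fixed $\xi$, the values of $S$ over $X_r$ stay in a compact ball. Hence $\sigma(\xi,\cdot\,;d)$ is weakly, or sequentially weakly, upper semicontinuous on $X_r$ when $S$ is osc in the same sense.

## 2.2 Weak limits of graphs

Let $\operatorname{Li}$ be the set of norm limits of sequences $(x^\nu,y^\nu)\in\operatorname{gph}S^\nu$. The two weak outer limits are

$$
\operatorname{Ls}_{\rm seq}=\{(x,y)\mid \exists\,\nu_k\to\infty,\ x_k\rightharpoonup x,\ y_k\to y,\ y_k\in S^{\nu_k}(x_k)\},
$$

$$
\operatorname{Ls}_{\rm top}=\bigcup_r\ \bigcap_N\ \operatorname{cl}_w\bigcup_{\nu\ge N}\big(\operatorname{gph}S^\nu\cap(X_r\times\mathbb R^m)\big),
$$

where $\operatorname{cl}_w$ is weak closure. Always $\operatorname{Li}\subset\operatorname{Ls}_{\rm seq}\subset\operatorname{Ls}_{\rm top}$.

**2.2 Definition** (the two laws). *The space $H$ obeys the* topological law *if, for all $\Xi,P,X$ and every weakly osc random mapping, $\operatorname{Li}=\operatorname{Ls}_{\rm top}=\operatorname{gph}\bar S$ a.s.*

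*It obeys the* Mosco law *if, for all $\Xi,P,X$ and every sequentially weakly osc random mapping, the graphs a.s.* Mosco-converge *to $\operatorname{gph}\bar S$, that is, $\operatorname{Li}=\operatorname{Ls}_{\rm seq}=\operatorname{gph}\bar S$.*

Our counterexamples have $X=H$ and $S(\xi,x)=\{\langle\varphi(\xi),x\rangle\}$ with $\varphi$ bounded. In that case write $\psi_\nu=\nu^{-1}\sum_{i\le\nu}\varphi(\xi_i)$. If $\langle\psi_\nu,u\rangle\ge c>0$, then for any $(x,y)\in H\times\mathbb R$,

$$
x+\frac{y-\langle\psi_\nu,x\rangle}{\langle\psi_\nu,u\rangle}\,u\quad\text{solves}\quad S^\nu(\cdot)=\{y\},\tag{2}
$$

and the coefficient of $u$ has a bound independent of $\nu$ and $u$.

# 3 Known LLNs and other tools

**3.1 Theorem** (graphical LLN in norm, [1, Theorem 4.1]). *If every $S(\xi,\cdot)$ has a norm-closed graph, then a.s. the inner and outer norm limits of $\operatorname{gph}S^\nu$ both equal $\operatorname{gph}\bar S$.*

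The theorem in [1] has a single integrable bound; one applies it on each $X_r$. To prove either law of Definition 2.2, it therefore suffices to show that the relevant outer limit lies in $\operatorname{gph}\bar S$.

**3.2 Theorem** (spaces without $\ell^1$, see Rosenthal [10]). *Suppose the separable space $H$ contains no isomorphic copy of $\ell^1$. Then every bounded sequence has a weakly Cauchy subsequence, and every bounded weakly sequentially closed set is weakly closed.*

**3.3 Theorem** (universal uniform LLN, van Handel [9, Theorem 1.3]). *Let $\mathcal H$ be a uniformly bounded family of Borel functions on a Polish space, with a countable subfamily that is dense for pointwise convergence. If $\mathcal H$ is totally bounded in $L^1(\mu)$ for every Borel probability $\mu$, then, for every such $\mu$, the means of an iid sample converge to the expectations uniformly on $\mathcal H$ a.s.*

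We use the measurable projection and selection theorems in the following form [11, Ch. III]. Over a complete probability space, a mapping with measurable graph and values in a Polish space has a measurable domain and a measurable selection. If its values are nonempty and closed, it has a sequence of measurable selections that is dense in every value.

Section 5 also needs some set theory. Let $\Delta=\{0,1\}^{\mathbb N}$ and let $T$ be the set of finite binary words. Write $|s|$ for the length of a word and $p|j$ for the initial segment of $p$ of length $j$. A *tree* is a set $R$ of pairs $(s,w)$, with $s\in T$ and $w\in\mathbb N^{|s|}$, that contains the empty pair and is closed under simultaneous passage to initial segments. It determines the coanalytic set

$$
C_R=\{p\in\Delta\mid\text{no infinite sequence }w\text{ has }(p|j,w|j)\in R\text{ for all }j\}.
$$

As usual, $L$ is Gödel's constructible universe, $V=L$ is the axiom of constructibility, MA is Martin's axiom and CH is the continuum hypothesis. A point of $\Delta$ is *random over $L$* if it avoids every null Borel set with a code in $L$. The classes $\Pi^1_1$, $\Sigma^1_2$ and $\Pi^1_2$ are taken without parameters.

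**3.4 Theorem** (set-theoretic facts, [12, 13, 14]).

(a) *The set $\Delta\cap L$ is $\Sigma^1_2$, has at most $\aleph_1$ elements, and contains every sequence computable from one of its members. It is countable in the forcing extension that collapses $\aleph_1$.*

(b) (Kondô–Addison) *Every $\Sigma^1_2$ subset of $\Delta$ is the one-to-one projection of a $\Pi^1_1$ subset of $\Delta\times\Delta$. Every $\Pi^1_1$ subset of $\Delta$ is $C_R$ for a computable tree $R$. Both representations are obtained effectively from the defining formula, and ZFC proves that they are correct.*

(c) (Shoenfield) *A $\Sigma^1_2$ sentence has the same truth value in the universe, in $L$ and in every forcing extension.*

(d) (Martin–Solovay) *Under* MA+¬CH, *a union of $\aleph_1$ null sets of a Borel probability on a Polish space is null.*

(e) *If $V=L[\rho]$ with $\rho$ random over $L$, then $\Delta\cap L$ has outer measure one for the coin-tossing measure.*

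(f) *If ZFC is consistent, it remains so after adding any one of $V=L$,* MA+¬CH, *and the hypothesis of* (e).

# 4 The topological law: spaces without $\ell^1$

**4.1 Theorem** (graphical LLN for weak cluster points). *Let $H$ be a separable Banach space.*

(a) *If $H$ contains no copy of $\ell^1$, it obeys both the topological law and the Mosco law.*

(b) *If $H$ contains a copy of $\ell^1$, there is a bounded random linear functional for which $\operatorname{Ls}_{\rm top}=H\times\mathbb R$ a.s. In particular, the topological law fails.*

**Proof.** (a) By Theorem 3.2 and dominated convergence, the operator $u\mapsto\langle\cdot,u\rangle$ from $H$ to $L^1(\mu)$ is compact for every Borel probability $\mu$ on $K$. It is therefore weak-to-norm continuous on bounded sets. Also, Theorem 3.3 applies to $\{|\langle\cdot,u\rangle|\mid u\in\mathbb B\}$.

Consider a function

$$
g(\xi,x)=a(\xi)+\sum_{j=1}^q|\langle\varphi_j(\xi),x-z\rangle|,\tag{3}
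$$

where $a$ is integrable, $z\in H$, and the $\varphi_j$ are bounded and weak\* measurable. By the preceding paragraph, $Eg$ is weakly continuous on $X_r$, and $P_\nu g\to Eg$ uniformly on $X_r$ a.s.

Let $S$ be weakly osc. For each $r$ and $d\in\mathbb Q^m$, Lemma 4.2 below gives countably many functions $g\ge\sigma(\cdot,\cdot\,;d)$ of the form (3) with $\inf_gEg=E\sigma$ on $X_r$. Fix a sample along which uniform convergence holds for all of them. By (1), for every $\varepsilon>0$ the graphs of $S^\nu$ over $X_r$ eventually lie in

$$
\{(x,y)\in X_r\times\mathbb R^m\mid\langle y,d\rangle\le Eg(\cdot,x)+\varepsilon\}.
$$

This set is weakly closed, so it contains their weak outer limit. Taking the infimum over $g$ and $\varepsilon$ and using (1) again gives $\operatorname{Ls}_{\rm top}\subset\operatorname{gph}\bar S$.

By Theorem 3.2, applied in $H\times\mathbb R^m$, sequentially weakly osc mappings are weakly osc. So the Mosco law holds too.

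(b) We use the device of finding a coordinate whose random signs fit the sample, as in [5, 7]. Let $(e_j)\subset\mathbb B$ satisfy $\|\sum a_je_j\|\ge\delta\sum|a_j|$ with $\delta>0$, and set

$$
\Xi=\{\xi\in\delta^{-1}K\mid\langle\xi,e_j\rangle=\pm1\text{ for all }j\}.
$$

By the Hahn–Banach theorem, this compact set maps continuously onto the space of sign sequences. It thus carries a probability under which the $\langle\xi,e_j\rangle$ are independent fair signs. Take $\varphi(\xi)=\xi$. Almost surely, every finite pattern of signs equals $(\langle\xi_i,e_j\rangle)_{i\le n}$ for some $j$. Fix such a sample.

Number the triples of integers $(M,a,b)$, $1\le a<b\le M$, by $l=1,2,\dots$ Put $n_0=0$, $n_l=l!$ and $I_l=(n_{l-1},n_l]$. Choose indices $j(M,a)$ so that, whenever $l$ is the number of $(M,a,b)$,

$$
\langle\xi_i,e_{j(M,a)}\rangle=1,\qquad\langle\xi_i,e_{j(M,b)}\rangle=-1\qquad(i\in I_l).
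$$

This is possible because it prescribes only finitely many signs for each pair $(M,a)$. The vectors $u_l=\frac12(e_{j(M,a)}-e_{j(M,b)})\in\mathbb B$ satisfy $\langle\psi_{n_l},u_l\rangle\ge1-2/l$.

Given finitely many functionals and $\varepsilon>0$, for every large $M$ two of the $M$ vectors $e_{j(M,a)}$ differ by less than $\varepsilon$ under each functional, by the pigeonhole principle. Hence $0$ is a weak cluster point of $(u_l)$. By (2), every $(x,y)$ belongs to $\operatorname{Ls}_{\rm top}$. □

The next lemma replaces the countable base used in metric proofs. It needs no assumption on the separable space $H$.

**4.2 Lemma** (countably many majorants). *Let $h:\Xi\times X_r\to\mathbb R$ be jointly measurable and weakly upper semicontinuous in $x$, with $|h(\xi,x)|\le\kappa(\xi)$ for a finite integrable $\kappa$. Then there is a countable family of functions $g\ge h$ of the form* (3) *such that $\inf_gEg(\cdot,x)=Eh(\cdot,x)$ for every $x\in X_r$.*

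**Proof.** Fix a rational $\alpha$, a point $z\in X_r$ and $\varepsilon>0$ with $Eh(\cdot,z)+\varepsilon<\alpha$. Let $\Gamma_q(\xi)$ be the set of $(\varphi_1,\dots,\varphi_q)\in(qK)^q$ such that

$$
h(\xi,x)\le h(\xi,z)+\varepsilon+\sum_{j\le q}|\langle\varphi_j,x-z\rangle|\qquad\text{for all }x\in X_r.\tag{4}
$$

For each $\xi$, this set is nonempty once $q$ is large. Indeed, take a basic weak neighborhood of $z$ on which $h(\xi,\cdot)<h(\xi,z)+\varepsilon$. Rescale its defining functionals so that the sum in (4) is at least $2\kappa(\xi)$ outside it, and pad the list with zeros.

The hypograph of $h(\xi,\cdot)$ is norm-closed, so it has a norm-dense sequence of measurable selections. The right side of (4) is norm-continuous in $x$, so (4) can be tested on these selections. Thus $\Gamma_q$ has a measurable graph. Its domains $\Xi_q$ are measurable and increase to $\Xi$.

On $\Xi_q$, let $(\varphi_j)$ be a measurable selection of $\Gamma_q$ and put $a=h(\cdot,z)+\varepsilon$. Elsewhere put $\varphi_j=0$ and $a=\kappa$. The resulting $g$ majorizes $h$, and $Eg(\cdot,z)=Ea<\alpha$ for large $q$.

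As $z$ varies, the relatively norm-open sets $\{Eg<\alpha\}$ cover $\{Eh<\alpha\}$. By separability, countably many of them suffice. Collect these functions over all rational $\alpha$. □

# 5 The Mosco law: an undecidable case

Theorem 4.1 does not settle the Mosco law in spaces containing $\ell^1$. For instance, $\ell^1$ itself obeys it, by Schur's theorem and Theorem 3.1. This section shows that no comparable criterion can be proved.

**5.1 Theorem** (undecidability of the Mosco law). *There are a Banach space $H$ with an unconditional basis and a weak\* continuous map $\varphi:\Delta\to K$ with the following properties. The norm and $\varphi$ are given on finitely supported rational vectors by fixed algorithms. Let $P$ be the coin-tossing measure on $\Xi=\Delta$, let $S(\xi,x)=\{\langle\varphi(\xi),x\rangle\}$, and let $\Omega_M$ be the set of samples along which $\operatorname{gph}S^\nu$ Mosco-converges to $\operatorname{gph}\bar S$.*

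(a) *Under* MA+¬CH, *$H$ obeys the Mosco law. In particular, $\mathbb P(\Omega_M)=1$.*

(b) *Under $V=L$, $\mathbb P(\Omega_M)=0$. In fact, almost surely, for every $(x,y)\in H\times\mathbb R$ there are $x^\nu\rightharpoonup x$ with $S^\nu(x^\nu)=\{y\}$ for all large $\nu$.*

(c) *If $V=L[\rho]$ with $\rho$ random over $L$, then $\Omega_M$ has inner measure zero and outer measure one.*

We attach a space $H_R$ to every tree $R$. When $C_R$ is small, weak convergence in $H_R$ differs from norm convergence only along branches belonging to $C_R$. Each such branch spoils the LLN on a null set of samples, and the axioms decide how large the union of these null sets is.

The ingredients have a history. The norm $\|\cdot\|_0$ below is that of Rosenthal's stopping time space [15], and the families $\mathcal F_n(p)$ are variants of the iterated Schreier families [16]. The idea of coding a projective set in the weakly null sequences of a tree space comes from Kurka's work on the complexity of the Schur property [17].

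**The space $H_R$.** Fix a tree $R$ and write $C=C_R$. For $p\in\Delta$, let $\mathcal F_0(p)$ consist of the subsets of $\mathbb N$ with at most one element. Let $\mathcal F_{n+1}(p)$ consist of the members of $\mathcal F_n(p)$ and of all unions $B_1\cup\dots\cup B_j$ of nonempty $B_i\in\mathcal F_n(p)$ such that $\max B_i<\min B_{i+1}$ and

$$
(p|j,w)\in R\quad\text{for some }w=(w_1,\dots,w_j)\text{ with }w_i\le\min B_i\ \ (i\le j).\tag{5}
$$

By induction, these families are closed under taking subsets: deleting elements or whole blocks can only raise the minimum of the $i$th block, and $w$ may be truncated. Put

$$
\mathcal A_n=\{A\subset T\text{ finite}\mid A(p)\in\mathcal F_n(p)\text{ for all }p\in\Delta\},\qquad A(p)=\{l\mid p|l\in A\}.
$$

Thus $\mathcal A_0$ consists of the finite sets of pairwise incomparable words. For finitely supported $x:T\to\mathbb R$, define

$$
\|x\|_n=\max_{A\in\mathcal A_n}\sum_{s\in A}|x(s)|,\qquad\|x\|=\sum_{n\ge0}2^{-n-1}\|x\|_n.
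$$

The norms $\|\cdot\|_n$ increase with $n$ and lie between the supremum norm and the $\ell^1$ norm. Let $E_n$ and $H_R$ be the completions for $\|\cdot\|_n$ and $\|\cdot\|$. The unit vectors $e_s$ form a normalized 1-unconditional basis of each space.

For $U\subset\Delta$, let $T_U$ be the set of words all of whose infinite extensions lie in $U$. For $t\in T$, let $T_t$ be the set of words extending $t$. A branch meets only one of the sets $T_t$ with $|t|=l$. Consequently,

$$
\|x\|_n=\sum_{|t|=l}\|x1_{T_t}\|_n\quad\text{if $x$ is supported on words of length at least }l.\tag{6}
$$

Write $[p]=\{p|l\mid l\in\mathbb N\}$ and $[F]=\bigcup_{p\in F}[p]$. For finite $F\subset C$, define continuous seminorms on $H_R$ by

$$
\tau_n(u)=\sum_{l>n}2^{-l-1}\|u\|_l,\qquad q_{n,F}(u)=\max_{|s|\le n}|u(s)|+\|u1_{T\setminus[F]}\|_n+\tau_n(u).
$$

**5.2 Definition** (concentrated sequences, thin sets). *A sequence $(u_k)$ in $H_R$ is* concentrated *if for every $\varepsilon>0$ there are $n\ge1/\varepsilon$ and a finite $F\subset C$ with $\limsup_kq_{n,F}(u_k)<\varepsilon$. The set $C$ is* thin *if it has no nonempty perfect subset.*

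**5.3 Lemma** (weakly null sequences).

(a) *Every bounded concentrated sequence in $H_R$ is weakly null.*

(b) *If $C$ is thin, every weakly null sequence in $H_R$ has a concentrated subsequence.*

**Proof.** (a) We first show that, for $p\in C$, no infinite $I\subset\mathbb N$ has all its finite subsets in $\mathcal F_n(p)$. This is clear for $n=0$. Suppose it holds for $n$, but all finite subsets of an infinite set $I$ belong to $\mathcal F_{n+1}(p)$. By the induction hypothesis, there are $l_1<l_2<\cdots$ in $I$ with $I\cap[l_i,l_{i+1}]\notin\mathcal F_n(p)$.

For $J\ge2$, decompose $I\cap[l_1,l_J]$ as in (5). No block contains two of the $l_i$. So there are at least $J$ blocks, and $w_i\le\min B_i\le l_i$ for $i\le J$. Since $J$ is arbitrary, König's lemma gives an infinite $w$ with $(p|j,w|j)\in R$ for all $j$. This contradicts $p\in C$.

Now fix $n$ and a finite $F\subset C$. Let $\Gamma$ be the set of $\gamma\in\{-1,0,1\}^T$ whose support lies in $[F]$ and belongs to $\mathcal A_n$. If $\gamma$ is a pointwise limit of members of $\Gamma$, all finite subsets of its support belong to $\mathcal A_n$. By what we just proved, that support is finite. Hence $\Gamma$ is compact.

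The formula $x\mapsto\big(\gamma\mapsto\sum_s\gamma(s)x(s)\big)$ embeds the subspace of $E_n$ supported on $[F]$ isometrically in the space of continuous functions on $\Gamma$. Each $\gamma$ has finite support. By dominated convergence, every bounded, coordinatewise null sequence in this subspace is weakly null.

Let $\theta\in H_R^*$ have norm at most one. The space $H_R$ embeds isometrically in the $\ell^1$-sum of the $E_l$. By the Hahn–Banach theorem, $\theta=\sum_l2^{-l-1}\theta_l$ with $\theta_l$ in the unit ball of $E_l^*$. Therefore

$$
|\langle\theta,u\rangle|\le\sum_{l\le n}|\langle\theta_l,u1_{[F]}\rangle|+q_{n,F}(u).
$$

A bounded concentrated sequence is coordinatewise null, so the finite sum tends to zero along it. The upper limit of the last term can be made arbitrarily small. This proves (a).

(b) Let $u_k\rightharpoonup0$. After passing to a subsequence and making a norm-null perturbation, we may assume that $u_k$ is supported on words with lengths in $[l_k,l_{k+1})$, where $l_1<l_2<\cdots$. A change of signs of the coordinates is an isometry and preserves every $q_{n,F}$, so we may also assume $u_k\ge0$. Write $u(A)=\sum_{s\in A}u(s)$. Then

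$$
u_k(A)\to0\quad\text{if, for some $n$, all finite subsets of $A$ belong to }\mathcal A_n,\tag{7}
$$

because $u\mapsto u(A)$ is then a bounded functional.

*Step 1: $\lim_n\limsup_k\tau_n(u_k)=0$.* Otherwise there are $\varepsilon>0$, indices $k_1<k_2<\cdots$ and disjoint finite sets $I_j\subset\mathbb N$ with $\sum_{l\in I_j}2^{-l-1}\|u_{k_j}\|_l>\varepsilon$. For $l\in I_j$, choose $\theta_l$ in the unit ball of $E_l^*$ norming $u_{k_j}$. Put $\theta_l=0$ for the remaining $l$. The bounded operator $u\mapsto(2^{-l-1}\langle\theta_l,u\rangle)_l$ sends $(u_{k_j})$ to a weakly null sequence in $\ell^1$ with norms above $\varepsilon$. This contradicts Schur's theorem.

*Step 2: limit measures.* Pass to a subsequence along which $\|u_k1_{T_t}\|_n$ converges for all $t$ and $n$. By (6), there are finite Borel measures $\lambda_n$ on $\Delta$ such that

$$
\|u_k1_{T_U}\|_n\to\lambda_n(U)\qquad\text{for every clopen }U\subset\Delta.\tag{8}
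$$

We show that this subsequence is concentrated.

*Step 3: $\lambda_n(\Delta\setminus C)=0$.* Suppose not. Measurable selection and Lusin's theorem give a compact $Q\subset\Delta\setminus C$ with $\lambda_n(Q)>0$ and a continuous map $p'\mapsto w(p')$ on $Q$ such that $(p'|j,w(p')|j)\in R$ for all $j$. Put

$$
b_j=\max\{w_i(p')\mid i\le j,\ p'\in Q\},\qquad U_j=\{p\in\Delta\mid p|j=p'|j\text{ for some }p'\in Q\}.
$$

The sets $U_j$ are clopen, decrease with $j$ and contain $Q$. By (8), we can choose $k_1<k_2<\cdots$ with $l_{k_j}\ge b_j$, and sets $A_j\in\mathcal A_n$ with

$$
A_j\subset T_{U_j}\cap\operatorname{supp}u_{k_j},\qquad u_{k_j}(A_j)>\lambda_n(Q)/2.
$$

We claim that $A_1\cup\dots\cup A_J\in\mathcal A_{n+1}$ for every $J$. Let $p\in\Delta$ meet this union, and let $j_1<\dots<j_h$ be the indices $j\le J$ with $A_j(p)\ne\emptyset$. The sets $B_i=A_{j_i}(p)$ are successive members of $\mathcal F_n(p)$. Since $p\in U_{j_h}\subset U_h$, there is $p'\in Q$ with $p|h=p'|h$. Moreover, $w_i(p')\le b_{j_i}\le\min B_i$ for $i\le h$. So (5) holds with $w=w(p')|h$, which proves the claim.

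The set $A=\bigcup_jA_j$ now contradicts (7), and Step 3 is proved.

A nonzero nonatomic measure carried by $C$ would charge an uncountable compact subset of $C$. Since $C$ is thin, each $\lambda_n$ is purely atomic, with all its atoms in $C$.

*Step 4: for every $p\in\Delta$ and every $n$,*

$$
\lim_{l\to\infty}\limsup_k\|u_k1_{T_{p|l}\setminus[p]}\|_n=0.\tag{9}
$$

Otherwise there are $\varepsilon>0$, increasing sequences $(k_j)$ and $(m_j)$, and sets $A_j\in\mathcal A_n$ with $A_j\subset T_{p|m_j}\setminus[p]$ and $u_{k_j}(A_j)>\varepsilon$. We can choose $m_{j+1}$ larger than the length of every word in $A_j$. If a word of $A_j$ were an initial segment of a word in a later set, it would belong to $[p]$. Hence every branch meets at most one $A_j$. All finite subsets of $\bigcup_jA_j$ then belong to $\mathcal A_n$, contradicting (7).

*Step 5.* Let $F\subset C$ be finite, and let $U$ be the union of the cylinders determined by the words $p|l$, $p\in F$. For large $k$,

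$$
\|u_k1_{T\setminus[F]}\|_n\le\|u_k1_{T_{\Delta\setminus U}}\|_n+\sum_{p\in F}\|u_k1_{T_{p|l}\setminus[p]}\|_n.
$$

By (8) and (9), the upper limit of the left side is at most $\lambda_n(\Delta\setminus F)$. Given $\varepsilon>0$, use Step 1 to choose $n\ge1/\varepsilon$ with $\limsup_k\tau_n(u_k)<\varepsilon/2$. Then choose a finite $F\subset C$ with $\lambda_n(\Delta\setminus F)<\varepsilon/2$. This gives $\limsup_kq_{n,F}(u_k)<\varepsilon$. □

The positive half of the theorem now follows by the classical method of taking suprema over shrinking sets, as in [5]. Lemma 5.3 limits the number of sets needed.

**5.4 Proposition** (few branches). *Suppose that $C$ is countable, or that $C$ has at most $\aleph_1$ elements and* MA+¬CH *holds. Then $H_R$ obeys the Mosco law.*

**Proof.** In both cases $C$ has fewer than continuum many elements, so it is thin. Let $S$ be sequentially weakly osc and let $Z\subset H_R$ be countable and dense. Let $\mathcal N$ consist of the nonempty finite intersections of the sets

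$$
\{x\in X_r\mid q_{n,F}(x-z)<\varepsilon\},
$$

where $r,n\in\mathbb N$, $F\subset C$ is finite, $z\in Z$ and $\varepsilon>0$ is rational. Its cardinality is at most $\max(|C|,\aleph_0)$.

For $N\in\mathcal N$ and $d\in\mathbb Q^m$, the function $h_{N,d}(\xi)=\sup_{x\in N}\sigma(\xi,x;d)$ is measurable by the projection theorem, and it is integrable. By the scalar LLN, together with Theorem 3.4(d) when $C$ is uncountable, there is a single null set outside which $P_\nu h_{N,d}\to Eh_{N,d}$ for all $N$ and $d$. Fix a sample outside it.

Let $\nu_k\to\infty$, $x_k\rightharpoonup x$, $y_k\to y$ and $y_k\in S^{\nu_k}(x_k)$. All $x_k$ and $x$ lie in some $X_r$. By Lemma 5.3(b), we may assume that $(x_k-x)$ is concentrated. For each $i\ge1$, choose a seminorm $q_i=q_{n_i,F_i}$ with $n_i\ge i$, and a point $z_i\in Z$, such that

$$
\limsup_kq_i(x_k-x)<1/i,\qquad q_i(x-z_i)<1/i.
$$

The sets $N_j=\{x'\in X_r\mid q_i(x'-z_i)<2/i\text{ for }i\le j\}$ belong to $\mathcal N$ and decrease. Each contains $x$ and all but finitely many $x_k$. By (1),

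$$
\langle y,d\rangle\le\lim_kP_{\nu_k}h_{N_j,d}=Eh_{N_j,d}.
$$

For any choice of points $x'_j\in N_j$, we have $q_i(x'_j-x)<3/i$ when $j\ge i$. Lemma 5.3(a) gives $x'_j\rightharpoonup x$. Sequential upper semicontinuity therefore yields $h_{N_j,d}(\xi)\downarrow\sigma(\xi,x;d)$ for every $\xi$. By dominated convergence, $\langle y,d\rangle\le E\sigma(\cdot,x;d)$ for all $d\in\mathbb Q^m$. Thus $y\in\bar S(x)$. □

**The random functional.** Let $\Xi=\Delta$ carry the coin-tossing measure $P$. Fix a computable list $G_0,G_1,\dots$ of its clopen subsets in which each occurs infinitely often. For $c\in\Delta$, put

$$
D_j^c=\begin{cases}G_j\setminus\bigcup\{G_i\mid i<j,\ c_i=1\},&c_j=1,\\ \emptyset,&c_j=0,\end{cases}
\qquad W_J^c=\bigcup_{j\ge J}D_j^c.
$$

For fixed $c$, the sets $D_j^c$ are clopen and disjoint, so $P(W_J^c)\to0$ as $J\to\infty$.

Let $\pi(p)=(p_0,p_2,p_4,\dots)$. For a word $s=p|(2j+1)$, set $D_s=D_j^{\pi(p)}$; this depends only on $s$. For words of even length, set $D_s=\emptyset$. Define

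$$
\langle\varphi(\xi),x\rangle=\sum_{s:\ \xi\in D_s}x(s).\tag{10}
$$

The words in this sum are pairwise incomparable, so $|\langle\varphi(\xi),x\rangle|\le\|x\|_0\le\|x\|$. For finitely supported $x$, the sum is locally constant in $\xi$. Hence $\varphi:\Delta\to K$ is weak\* continuous.

**5.5 Proposition** (good and bad samples). *There are a Borel set $\Omega_0\subset\Omega$ of probability one, defined without parameters, and a computable map $\omega\mapsto c(\omega)\in\Delta$ such that the following hold for the functional* (10) *and every $\omega\in\Omega_0$.*

(a) *If $c(\omega)\in\pi(C)$, then for every $(x,y)\in H_R\times\mathbb R$ there are $x^\nu\rightharpoonup x$ with $S^\nu(x^\nu)=\{y\}$ for all large $\nu$.*

(b) *If $C$ is thin and $P_\nu(W_J^c)\to P(W_J^c)$ for all $c\in\pi(C)$ and all $J$, then $\operatorname{gph}S^\nu$ Mosco-converges to $\operatorname{gph}\bar S$.*

**Proof.** For $k\ge1$, let $O_k$ be the union of the cylinders of length $2k+3$ that contain one of $\xi_1,\dots,\xi_{2^k}$. Then $P(O_k)\le2^{-k-3}$. The set $O'_k=\bigcup_{i<k}O_i$ depends only on the first $2^{k-1}$ observations and has measure at most $1/8$.

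Condition on those observations. By Chebyshev's inequality, the probability that more than half of the next $2^{k-1}$ observations fall in $O'_k$ is at most a constant times $2^{-k}$. All of them fall in $O_k$. By the Borel–Cantelli lemma, almost surely, for all large $k$,

$$
P_\nu(O_k\setminus O'_k)\ge1/8\qquad\text{whenever }2^k\le\nu<2^{k+1}.\tag{11}
$$

Let $\Omega_0$ be the set of samples for which (11) holds for all large $k$ and $P_\nu(G_j)\to P(G_j)$ for all $j$.

Put $j_0=-1$ and let $j_k$ be the least $j>j_{k-1}$ with $G_j=O_k$. Let $c(\omega)$ be the indicator sequence of $\{j_1,j_2,\dots\}$. It is computable from $\omega$, and $D_{j_k}^{c(\omega)}=O_k\setminus O'_k$.

(a) Take $p\in C$ with $\pi(p)=c(\omega)$. For $2^k\le\nu<2^{k+1}$, put $u^\nu=e_{p|(2j_k+1)}$. For each $n$, we have $q_{n,\{p\}}(u^\nu)=2^{-n-1}$ once $\nu$ is large. So $u^\nu\rightharpoonup0$ by Lemma 5.3(a). By (11), $\langle\psi_\nu,u^\nu\rangle\ge1/8$ for large $\nu$. Now apply (2).

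(b) On $\Omega_0$, empirical means of continuous functions converge to their expectations. Hence $\langle\psi_\nu,x\rangle\to E\langle\varphi,x\rangle$ for every $x$, and $\operatorname{gph}\bar S\subset\operatorname{Li}$.

Suppose $\nu_k\to\infty$, $x_k\rightharpoonup x$ and $\langle\psi_{\nu_k},x_k\rangle\to y$. By Lemma 5.3(b), we may assume that $u_k=x_k-x$ is concentrated. Let $M=\sup_k\|u_k\|$. For every finite $F\subset C$ and all $n,J$,

$$
|\langle\psi_{\nu_k},u_k\rangle|\le q_{n,F}(u_k)+\sum_{|s|\le2J}|u_k(s)|+M\sum_{p\in F}P_{\nu_k}\big(W_J^{\pi(p)}\big).
$$

Let $k\to\infty$, then $J\to\infty$, and finally use concentration. This gives $\langle\psi_{\nu_k},u_k\rangle\to0$, so $y=E\langle\varphi,x\rangle$. □

**Proof of Theorem 5.1.** Identify $\Delta$ with $\Delta\times\Delta$ through the even and odd coordinates. By Theorem 3.4(a,b), there is a computable tree $R$ for which ZFC proves that $\pi$ maps $C=C_R$ bijectively onto $\Delta\cap L$. Take $H=H_R$ and $\varphi$ as in (10).

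If the words in a finite set $A$ have length at most $l$, the condition $A\in\mathcal A_n$ involves only segments $p|j$ with $j\le l+1$ and entries $w_i\le l$. It is therefore decidable. The series defining the norm has a geometric error bound, so the norm is computable on finitely supported rational vectors. So is (10).

The set $C$ has at most $\aleph_1$ elements, and it is thin. Indeed, "$C$ has a nonempty perfect subset" is a $\Sigma^1_2$ sentence. It is false in the extension collapsing $\aleph_1$, where $C$ is countable, so it is false by Theorem 3.4(c).

Part (a) is now Proposition 5.4. Under $V=L$ we have $\pi(C)=\Delta$, and part (b) is Proposition 5.5(a).

For (c), identify $\Omega$ with $\Delta$ by a computable rearrangement of the coin tosses. By Theorem 3.4(e), $\Omega_0\cap L$ has outer measure one. Its members satisfy $c(\omega)\in\Delta\cap L=\pi(C)$, so they lie outside $\Omega_M$ by Proposition 5.5(a).

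The translate $\rho+(\Omega\cap L)$, with addition modulo 2, also has outer measure one. Its members are random over $L$, because translation by a constructible point preserves the null Borel sets coded in $L$. They therefore belong to $\Omega_0$ and satisfy the scalar LLN for every $W_J^c$ with $c\in L$. By Proposition 5.5(b), they lie in $\Omega_M$. Thus both $\Omega_M$ and its complement have outer measure one. □

To draw the consequence for criteria, code a separable Banach space by the norms of the rational combinations of a sequence with dense span. Containing a copy of $\ell^1$, $c_0$ or $C[0,1]$, having a separable dual, and having the Schur property are all $\Sigma^1_2$ or $\Pi^1_2$ properties of the code.

**5.6 Corollary** (no absolute criterion). *Assume ZFC is consistent. Then it neither proves nor refutes the Mosco law for the space of Theorem 5.1. Moreover, no Boolean combination of $\Sigma^1_2$ properties of the code can be proved in ZFC to characterize the separable spaces that obey the Mosco law.*

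**Proof.** The first assertion follows from Theorems 5.1(a,b) and 3.4(f). For the second, take a model of ZFC+MA+¬CH and its constructible universe. The space of Theorem 5.1 has the same computable code in both. By Theorem 3.4(c), the proposed criterion has the same truth value in both. The Mosco law holds in the first and fails in the second. □

We close with a limit on what the example shows.

**5.7 Remark** (measurable solutions remain consistent). *For the mapping of Theorem 5.1, ZFC proves the following. Let $\nu_k,x_k,x,y$ be measurable functions of the sample. On any event where $\nu_k\to\infty$, $x_k\rightharpoonup x$ and $\langle\psi_{\nu_k},x_k\rangle\to y$, one has $y\in\bar S(x)$ a.s.*

**Detail.** Otherwise Lusin's theorem gives a compact $\Omega'\subset\Omega$ of positive probability and continuous maps $\nu_k$ and $u_k=x_k-x$ on it with this property: for every $\omega\in\Omega'$ and every $\theta\in K$,

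$$
\nu_k\to\infty,\qquad\langle\theta,u_k\rangle\to0,\qquad\langle\psi_{\nu_k},u_k\rangle\not\to0.
$$

The property is $\Pi^1_1$ in codes for $\Omega'$ and the maps, so their existence is a $\Sigma^1_2$ sentence. By Proposition 5.4, it is false in the extension where $C$ is countable. By Theorem 3.4(c), it is false. Thus, under $V=L$, every measurable choice of solutions is consistent, although the graphs almost surely fail to Mosco-converge. □

# References

[1] Norkin V.I., Wets R.J-B., On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik St. Petersburg Univ., Ser. 10, no. 3 (2013), 102–111.

[2] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390–1399.

[3] King A.J., Wets R.J-B., Epi-consistency of convex stochastic programs, Stochastics Stochastics Rep., 34 (1991), 83–92.

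[4] Milz J., Surowiec T.M., Asymptotic consistency for nonconvex risk-averse stochastic optimization with infinite dimensional decision spaces, arXiv:2207.14756.

[5] Artstein Z., Wets R.J-B., Consistency of minimizers and the SLLN for stochastic programs, J. Convex Anal., 2 (1995), 1–17.

[6] Hess C., Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator, Ann. Statist., 24 (1996), 1298–1315.

[7] Tian L., Royset J.O., Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568.

[8] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035.

[9] van Handel R., The universal Glivenko–Cantelli property, Probab. Theory Related Fields, 155 (2013), 911–934; arXiv:1009.4434.

[10] Rosenthal H.P., Some recent discoveries in the isomorphic theory of Banach spaces, Bull. Amer. Math. Soc., 84 (1978), 803–831.

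[11] Castaing C., Valadier M., Convex Analysis and Measurable Multifunctions. Springer, 1977.

[12] Jech T., Set Theory, 3rd ed. Springer, 2003.

[13] Moschovakis Y.N., Descriptive Set Theory, 2nd ed. American Mathematical Society, 2009.

[14] Bartoszyński T., Judah H., Set Theory: On the Structure of the Real Line. A K Peters, 1995.

[15] Bang H., Odell E., Isomorphic properties of the stopping time Banach space. In "Banach Space Theory", Contemp. Math. 85, American Mathematical Society, 1989.

[16] Alspach D.E., Argyros S.A., Complexity of weakly null sequences, Dissertationes Math., 321 (1992).

[17] Kurka O., Tsirelson-like spaces and complexity of classes of Banach spaces, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat., 112 (2018), 1101–1123.

**Summary.** We study whether the graphical law of large numbers of Norkin and Wets extends to the weak topology of a separable Banach space. The mappings have compact values in $\mathbb R^m$, are integrably bounded on balls, and are outer semicontinuous in the appropriate weak sense. The law for weak cluster points on bounded sets holds exactly in the spaces that contain no copy of $\ell^1$. The law for weakly convergent sequences is undecidable in ZFC, provided ZFC is consistent. For one space with a computable norm and one bounded random linear functional, Mosco convergence of the sampled graphs has probability one under MA+¬CH, has probability zero under $V=L$, and is a nonmeasurable event in a random real extension of $L$. Measurably chosen solutions of this equation remain consistent in all cases.

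**Keywords:** random set-valued mappings, strong law of large numbers, graphical convergence, Mosco convergence, weak topology, independence from ZFC.
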